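# UNIVERSALITY AND HARDNESS OF STATIONARY POLICIES IN STAGEWISE VARIANCE-PENALIZED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

We study finite discounted Markov decision processes in which each stage is charged a positive multiple of the variance of its reward. For every rational discount factor, every rational polynomial is, up to a positive factor and an additive constant, the objective function of such a process on its stationary policies. The process can have nearly uniform transition probabilities and only one state that offers a choice. Consequently the stationary problem is complete for the existential theory of the reals. For general processes with rewards in $[0,1]$, and fixed discount factor and penalty, it is also NP-hard to approximate within a constant additive error. In the same setting the problem over all policies has an approximation scheme, whose exponent we determine under the strong exponential time hypothesis.

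**1. Stagewise variance-penalized MDPs—Introduction.** Filar, Kallenberg and Lee [7] analyzed three ways of penalizing the variability of rewards in a Markov decision process (MDP). For the long-run variance and the discount normalized variance, they obtained a deterministic stationary optimal policy from a quadratic program with linear constraints. Their results for the *stagewise variance*, the discounted sum of the variances of the individual rewards, are weaker. An optimal Markov policy exists, but an example of Lee [11] shows that stationary policies can fall short of it. They suggested starting with the stationary problem, and used a product of two copies of the process to express it as a program with trilinear constraints [7, Theorem 5.2].

We ask how much these results can be improved. Can the trilinear program be replaced by a quadratic one? Do the best stationary policies have any special structure? How much is lost by stationarity, and does the restriction make the problem easier?

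After giving the definitions in §2, we show in §3 that the stationary problem contains all of polynomial optimization over a simplex. This remains true when one state offers a choice, one state pays a reward, and all transition probabilities are almost equal. The best stationary policies can form any finite simplicial complex. The optimal value can have any algebraic degree, which excludes a quadratic program with rational data, and comparing it with a threshold is $\exists\mathbb R$-complete.

In §§4 and 5 we turn to approximation, for general processes with rewards in $[0,1]$. Let $\alpha$ be the discount factor and $\lambda>0$ the penalty. A stationary policy that simply ignores the penalty loses at most $\lambda/(4(1-\alpha))$. We prove in §4 that, as $\alpha\to1$, this is asymptotically the worst-case cost of stationarity. Unless P = NP, it is also asymptotically the best guarantee obtainable in polynomial time, even relative to the best stationary policy. In §5 we show that, for fixed $\alpha$ and $\lambda$, the unrestricted problem can be solved to accuracy $2^{-\ell}$ in time polynomial in the size of the process multiplied by

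$$2^{(1+o(1))\,\ell^2/(4\log_2(1/\alpha))}.$$

The constant $4$ cannot be increased under the strong exponential time hypothesis. Thus the restriction to stationary policies makes approximation harder.

Later work on variance penalties has mostly concerned other measures. Mannor and Tsitsiklis [14] proved hardness results for the variance of the total reward. Algorithms for long-run and discount normalized variances appear in [3], [13], [21] and [22]. We know of no earlier complexity lower bound for the stationary stagewise problem.

The closest precedents come from models that couple different states. Stationary controllers under partial observation are NP-hard to optimize (Vlassis, Littman and Barber [20]) and to approximate (Lusena, Goldsmith and Mundhenk [12]). Junges, Katoen, Pérez and Winkler [10], building on Chonev [5], proved $\exists\mathbb R$-completeness for parametric Markov chains and bounded-memory controllers under partial observation. Suilen and Pérez [18] have related results for nonrectangular robust MDPs. Polynomials are encoded in these models by placing the same unknown probability at many states. In a fully observed MDP each action probability belongs to one state. Its powers arise through returns to that state, and returns contribute an infinite series to the variance. Our main step is to make the unwanted part of that series exactly independent of the policy.

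The tool for this step is classical: a finite Blaschke product, or all-pass filter, has norm one wherever its zeros lie [8]. The resulting theorem is in the spirit of Datta's universality theorem for Nash equilibria [6].

**2. The stationary and the unrestricted problem.** A process $\Gamma$ has $N$ states, finite action sets $A(i)$, rewards $r_{ia}$, transition probabilities $p_{iaj}$, and an initial distribution $\beta$, written as a row vector. All data are rational, and $|\Gamma|$ is their binary encoding length. A *decision state* is a state with more than one action. We fix a rational discount factor $\alpha\in(0,1)$ and a rational penalty $\lambda>0$.

Stages are numbered $t=0,1,\dots$, and $X_t$ and $R_t$ are the state and the reward at stage $t$. Let $C$ be the class of all policies, and $C(S)$ the class of stationary, possibly randomized, policies. Put

$$\Phi(\pi)=\sum_{t\ge0}\alpha^tE_\pi R_t,\qquad V(\pi)=\sum_{t\ge0}\alpha^t\operatorname{Var}_\pi(R_t),\qquad W(\pi)=\Phi(\pi)-\lambda V(\pi).$$

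The stagewise variance $V$ is denoted by $V^2$ in [7]. Problems (5.1) and (5.4) of that paper ask, respectively, for

$$W^*=\max_{\pi\in C}W(\pi)\qquad\text{and}\qquad W_S=\max_{\pi\in C(S)}W(\pi).$$

Let $\pi\in C(S)$ have transition matrix $P(\pi)$ and vector of expected rewards $r(\pi)$. The equations

$$y=\beta+\alpha yP(\pi),\qquad Y=\beta^{T}\beta+\alpha P(\pi)^TYP(\pi) \tag{2.1}$$

have unique solutions, since their right sides are contractions in the entrywise $\ell_1$ norm. With $\mu_t=\beta P(\pi)^t$, these solutions are $y=\sum_t\alpha^t\mu_t$ and $Y=\sum_t\alpha^t\mu_t^T\mu_t$. They are the discounted state frequencies of $\Gamma$ and of the product process of [7]. Hence

$$W(\pi)=\sum_{i,a}y_i\pi_{ia}(r_{ia}-\lambda r_{ia}^2)+\lambda\,r(\pi)^TY\,r(\pi). \tag{2.2}$$

In particular, a rational stationary policy can be evaluated in polynomial time.

**3. Polynomials as stagewise variances.** Partition $\{1,\dots,n\}$ into sets $A_1,\dots,A_k$, each with at least two elements. We consider processes whose decision states are $s_1,\dots,s_k$, with $A(s_j)=A_j$. A stationary policy is then a vector $x\ge0$ with $\sum_{a\in A_j}x_a=1$ for every $j$. The vector $\xi=x/k$ lies in the unit simplex $\Delta\subset\mathbb R^n$. The case of main interest is $k=1$.

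For $\eta\in(0,1)$, call a process *$\eta$-uniform* if

(a) its initial distribution is uniform;

(b) every transition probability lies in $[(1-\eta)/N,(1+\eta)/N]$;

(c) one state, which has a single action, pays $1$, and all other rewards are $0$.

For a real power series $K(w)=\sum_jK_jw^j$, write $\|K\|^2=\sum_jK_j^2$, with corresponding inner product $\langle\cdot,\cdot\rangle$. For any family of polynomials $Q_1,\dots,Q_n$, write $Q_\xi=\sum_a\xi_aQ_a$.

We first express an arbitrary polynomial in $\xi$ through the squared norm of a rational function. Given $d\ge1$, set

$$m=dn^d+1,\qquad e_a=m^d+\sum_{j=1}^da^jm^{j-1}\quad(1\le a\le n),\qquad M=(d+3)m^d.$$

Note that $m^d<e_a<2m^d$. For a rational $\rho\in(0,1/4]$, define

$$Q_a(w)=\rho w^{e_a}+\rho w^M,\qquad U_a(w)=w^M-\rho w^{M-e_a}-\rho.$$

LEMMA 3.1. *For every $f\in\mathbb Q[\xi_1,\dots,\xi_n]$ of degree at most $d$, there is a rational polynomial $H(w)$ of degree less than $M$ such that*

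$$\left\|H+\frac{U_\xi}{1-Q_\xi}\right\|^2=\|H\|^2+1+f(\xi)\qquad\text{for all }\xi\in\Delta. \tag{3.1}$$

PROOF. Let $B_\xi=U_\xi/(1-Q_\xi)$. Since $|Q_\xi|\le1/2$ on the closed unit disc, $B_\xi$ is analytic in a neighborhood of that disc. Since $\sum_a\xi_a=1$,

$$U_\xi(w)=w^M\bigl(1-Q_\xi(1/w)\bigr).$$

On the unit circle $Q_\xi(1/w)$ is the complex conjugate of $Q_\xi(w)$, so $|B_\xi|=1$ there. Parseval's identity gives

$$\|B_\xi\|^2=1\qquad\text{for all }\xi\in\Delta. \tag{3.2}$$

Next we locate the monomials in $\xi$ among the coefficients of $B_\xi$. For a vector $I$ of $n$ nonnegative integers, let $|I|=\sum_aI_a$ and $e(I)=\sum_aI_ae_a$.

If $|I|\le d$, each power sum $\sum_aI_aa^j$ with $1\le j\le d$ is less than $m$. These sums are therefore the last $d$ digits of $e(I)$ in base $m$, and $\lfloor e(I)/m^d\rfloor=|I|$. By Newton's identities these data determine $I$. On the other hand, $|J|>d$ implies $e(J)\ge(d+1)m^d$. Thus, for $|I|\le d$, we have $e(I)<(d+1)m^d$, and $e(J)=e(I)$ only when $J=I$.

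Since $M-e_a>(d+1)m^d$,

$$B_\xi(w)\equiv-\rho\sum_{j\ge0}\Bigl(\rho\sum_a\xi_aw^{e_a}\Bigr)^j\pmod{w^{(d+1)m^d}}.$$

For $|I|\le d$, the coefficient of $w^{e(I)}$ in $B_\xi$ is consequently $-c_I\xi^I$, where

$$c_I=\rho^{|I|+1}\frac{|I|!}{I_1!\cdots I_n!}.$$

Write $f=\sum_If_I\xi^I$, and take

$$H(w)=-\sum_{|I|\le d}\frac{f_I}{2c_I}\,w^{e(I)}.$$

Then $2\langle H,B_\xi\rangle=f(\xi)$. Together with (3.2), this proves (3.1). ■

The series in Lemma 3.1 have coefficients of both signs. We realize such series as deviations from the uniform distribution.

LEMMA 3.2. *Let $L\ge2$, let $\eta\in(0,1)$ be rational, and put $N=k+2L+1$ and $\theta=\eta/(2N^2)$. Let $h(z)$ and $q_a(z),u_a(z)$, $1\le a\le n$, be rational polynomials of degree at most $L$, without constant terms, whose coefficients have absolute value at most $\theta^L$. There is an $\eta$-uniform process with $N$ states and decision states $s_1,\dots,s_k$ such that every stationary policy $x$ satisfies*

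$$\sum_{t\ge0}(NE_xR_t-1)z^t=\frac1{1-z}\left(h(z)+\frac{u_\xi(z)}{1-q_\xi(z)}\right) \tag{3.3}$$

*as an identity of formal power series.*

PROOF. The states are $s_1,\dots,s_k$, $b_2,\dots,b_L$, $o_1,\dots,o_L$, and two further states $v$ and $*$. The paying state is $o_1$, and $\beta$ is uniform.

We put $p_{iaj}=1/N+D_a(i,j)$, omitting $a$ when $i$ has one action. The columns of $D$ belonging to $s_1,\dots,s_k$ will be equal, and $b_1$ denotes any one of them. Write $q_{a,l},u_{a,l},h_l$ for the coefficients of $z^l$. For $1\le l<L$, set

$$D(b_{l+1},b_l)=D(o_{l+1},o_l)=\theta.$$

For $1\le l\le L$ and $a\in A_j$, set

$$D_a(s_j,b_l)=\theta^{1-l}q_{a,l}/k,\qquad D_a(s_j,o_l)=\theta^{1-l}u_{a,l}/k,$$

$$D(v,b_l)=-\theta\,\mathbf 1_{\{l<L\}},\qquad D(v,o_l)=\theta^{1-l}h_l-\theta\,\mathbf 1_{\{l<L\}}.$$

All other entries outside column $*$ are zero. Column $*$ is chosen so that every row sums to zero. Entries outside this column have absolute value at most $2\theta$, so every entry has absolute value at most $2N\theta=\eta/N$. The process is therefore well defined and $\eta$-uniform.

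Fix $x$, let $D_x$ be the matrix obtained by averaging over the actions, and put $g_t(i)=NP_x(X_t=i)-1$. Then $g_0=0$ and

$$g_{t+1}(j)=\sum_i\bigl(1+g_t(i)\bigr)D_x(i,j).$$

Column $v$ vanishes, so $g_t(v)=0$ for all $t$. Rows $o_1$ and $*$ also vanish. The numbers $g_t(s_j)$ have a common value $g_t(b_1)$. With the convention $g_t(b_{L+1})=g_t(o_{L+1})=0$, we obtain

$$\begin{aligned}
g_{t+1}(b_l)&=\theta g_t(b_{l+1})+\theta^{1-l}q_{\xi,l}\bigl(1+g_t(b_1)\bigr),\\
g_{t+1}(o_l)&=\theta g_t(o_{l+1})+\theta^{1-l}\bigl[u_{\xi,l}\bigl(1+g_t(b_1)\bigr)+h_l\bigr].
\end{aligned}$$

Let $Z(z)=\sum_t(1+g_t(b_1))z^t$ and $G(z)=\sum_tg_t(o_1)z^t$. Successive substitution for $l=1,\dots,L$ cancels the powers of $\theta$ and gives

$$Z=\frac1{1-z}+q_\xi Z,\qquad G=u_\xi Z+\frac h{1-z}.$$

Since $g_t(o_1)=NE_xR_t-1$, eliminating $Z$ proves (3.3). ■

THEOREM 3.1. *Let $\alpha,\eta\in(0,1)$ be rational, and let $f\in\mathbb Q[x_1,\dots,x_n]$ have degree at most $d$. There are rational numbers $c$ and $\kappa>0$, and an $\eta$-uniform process whose decision states have action sets $A_1,\dots,A_k$, such that*

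(i) $\Phi(\pi)=1/(N(1-\alpha))$ *for every* $\pi\in C$;

(ii) $V(x)=c-\kappa f(x)$ *for every* $x\in C(S)$.

*Thus, for every $\lambda>0$, the best stationary policies are exactly the maximizers of $f$ on $C(S)$. For fixed $\alpha$, $\eta$ and $d$, the process, $c$ and $\kappa$ can be computed in time polynomial in $n$ and the encoding length of $f$.*

PROOF. Put $L=2M+3$, take $N$ and $\theta$ from Lemma 3.2, and let $\rho=\alpha^M\theta^L$. Apply Lemma 3.1 to the polynomial $\xi\mapsto f(k\xi)$, and define

$$\begin{aligned}
q_a(z)&=Q_a(z^2/\alpha),\\
u_a(z)&=\sigma z(1-z)(z-\alpha)U_a(z^2/\alpha),\\
h(z)&=\sigma z(1-z)(z-\alpha)H(z^2/\alpha).
\end{aligned}$$

These polynomials have degree at most $L$ and no constant terms. By the choice of $\rho$, the coefficients of $q_a$ have absolute value at most $\theta^L$. Choose a rational $\sigma>0$ that gives the same bound for $u_a$ and $h$, and take the process of Lemma 3.2.

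Fix $x$, and write $g_t=NE_xR_t-1$ and $K=H+U_\xi/(1-Q_\xi)$. By (3.3),

$$\sum_tg_tz^t=\sigma z(z-\alpha)K(z^2/\alpha).$$

In other words, $g_0=0$ and

$$g_{2j+1}=-\sigma\alpha^{1-j}K_j,\qquad g_{2j+2}=\sigma\alpha^{-j}K_j\qquad(j\ge0).$$

The sequence $g_t$ is bounded, so its discounted sums may be evaluated in consecutive pairs. This yields

$$\sum_t\alpha^tg_t=0,\qquad\sum_t\alpha^tg_t^2=\sigma^2\alpha^2(1+\alpha)\|K\|^2. \tag{3.4}$$

The first equality proves (i) for stationary policies. Both the maximum and the minimum of $\Phi$ over $C$ are attained by stationary policies, so (i) follows in general.

The reward $R_t$ is a Bernoulli variable with mean $(1+g_t)/N$. By (3.4),

$$V(x)=\frac{N-1}{N^2(1-\alpha)}-\kappa\|K\|^2,\qquad\text{where }\kappa=\frac{\sigma^2\alpha^2(1+\alpha)}{N^2}.$$

Now (3.1) gives (ii).

For fixed $d$, the numbers $M$, $L$ and $N$ are polynomial in $n$. We may take $\sigma$ to be $\theta^L$ divided by the largest absolute value of a coefficient of the unscaled $u_a$ and $h$. All the numbers above then have polynomial encoding length and can be computed in polynomial time. ■

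COROLLARY 3.1. *For any rational $\alpha,\eta\in(0,1)$ and $\lambda>0$, each of the following occurs in an $\eta$-uniform process with one decision state.*

(i) *The best stationary policies form any prescribed nonempty subset of $\Delta$ defined by rational polynomial equations. In particular, they can form any nonempty finite simplicial complex.*

(ii) *There are two actions, and the unique best stationary policy uses the first with any prescribed algebraic probability $\zeta\in(0,1)$.*

(iii) *There are two actions, and $W_S$ has any prescribed degree $d$ over $\mathbb Q$.*

PROOF. For (i), let $-f$ be the sum of the squares of the defining polynomials. A simplicial complex is defined by the equations $\prod_{a\in F}x_a=0$, where $F$ ranges over its nonfaces.

For (ii), let $p$ be the minimal polynomial of $\zeta$, with its sign chosen so that $p'(\zeta)<0$. Choose $0<u<\zeta<v<1$ so that $[u,v]$ contains no other root. By the Weierstrass theorem there is a rational polynomial $\omega$, positive on $[0,1]$, such that the integral of $|p|\omega$ over $[0,1]\setminus[u,v]$ is smaller than each of its integrals over $[u,\zeta]$ and $[\zeta,v]$. Then $\zeta$ is the unique maximizer of $f(x_1)=\int_0^{x_1}p\omega$ on $[0,1]$.

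For (iii), take $f=(d+1)x_1-2x_1^{d+1}$. Its maximum on $[0,1]$ is $d\,2^{-1/d}$. ■

Recall that $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of a system of integer polynomial equations and inequalities. It contains NP.

COROLLARY 3.2. *Fix rational $\alpha,\eta\in(0,1)$ and $\lambda>0$. Deciding whether $W_S$ is at least a given rational number is $\exists\mathbb R$-complete. This holds for $\eta$-uniform processes with one decision state, and also for $\eta$-uniform processes with at most two actions per state.*

PROOF. Membership follows from (2.1) and (2.2). For hardness we use the problem ETR-INV, which is $\exists\mathbb R$-complete [1]. It asks whether a system of equations of the forms

$$y_i=1,\qquad y_i+y_j=y_l,\qquad y_iy_j=1$$

has a solution in $[1/2,2]^m$.

For one decision state, take $n=2m$, substitute $y_i=(1+3mx_i)/2$, and add the equations $x_i+x_{m+i}=1/m$. For two actions per state, take $A_i=\{i,m+i\}$ and substitute $y_i=(1+3x_i)/2$. In both cases let $-f$ be the sum of the squared residuals. Then $f$ has degree at most four, and its maximum on $C(S)$ is nonnegative exactly when the system is solvable. By Theorem 3.1, this is equivalent to $W_S\ge1/(N(1-\alpha))-\lambda c$. ■

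REMARK 3.1. If a quadratic program with linear constraints and rational data attains its optimum, the optimal value is rational. Indeed, an optimizer is a critical point on the affine hull of its minimal face. Those critical points form a rational affine space on which the objective is constant. By Corollary 3.1(iii), therefore, no such program, of any size, can replace the trilinear program of [7] in general. Moreover, quadratic programming is in NP [19], so even a polynomial-time reduction between the threshold problems would imply $\mathrm{NP}=\exists\mathbb R$.

**4. Approximation in the stationary problem.** The factor $\kappa$ in Theorem 3.1 is very small, so that theorem says little about approximation. We now drop $\eta$-uniformity, allow many decision states, and assume only that rewards lie in $[0,1]$. Every policy then satisfies

$$0\le V(\pi)\le\bar V:=\frac1{4(1-\alpha)}.$$

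If $\pi^0$ is a stationary policy maximizing $\Phi$, it follows that

$$W^*-\lambda\bar V\le W(\pi^0)\le W_S\le W^*. \tag{4.1}$$

We shall show that this estimate is asymptotically the best possible.

An instance of *Label Cover* is a bipartite multigraph with edge set $F$, together with a map $\varphi_e:\{1,\dots,k\}\to\{1,\dots,k\}$ for each edge. A labeling assigns labels $a_u$ to the left vertices and $b_v$ to the right vertices. It satisfies the edge $e=(u,v)$ if $\varphi_e(a_u)=b_v$. We use the following standard consequence of the PCP and parallel repetition theorems.

THEOREM 4.1 (Arora et al. [2], Raz [17]). *For every $\delta>0$ there are an integer $k$ and a polynomial-time reduction from satisfiability to Label Cover with $k$ labels, with the following properties. A satisfiable formula yields an instance in which some labeling satisfies every edge. An unsatisfiable formula yields an instance in which every labeling satisfies at most a fraction $\delta$ of the edges.*

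THEOREM 4.2. *For every $\delta\in(0,1)$ there is an integer $K$ such that the following holds for every rational $\alpha\in(0,1)$. Consider processes with rewards in $[0,1]$ in which $\Phi$ is the same for all policies and some Markov policy has $V=0$. Among these it is NP-hard to distinguish the cases*

(i) *some deterministic stationary policy has $V=0$;*

(ii) *every stationary policy has $V\ge(1-\delta)\alpha^K\bar V$.*

PROOF. Take an instance from Theorem 4.1, with isolated vertices removed, and put $\Lambda=2^{2k}$. Let $(\chi_j)$ be a binary de Bruijn sequence of order $2k$ [4]. It has period $\Lambda$, and each binary word of length $2k$ starts at exactly one position in a period. Hence, for $|s-s'|<2k$,

$$\sum_{t\bmod\Lambda}\bigl(\chi_{t-s}-\tfrac12\bigr)\bigl(\chi_{t-s'}-\tfrac12\bigr)=\frac\Lambda4\,\mathbf 1_{\{s=s'\}}. \tag{4.2}$$

The process contains a deterministic cycle of $\Lambda$ states with rewards $\chi_0,\dots,\chi_{\Lambda-1}$. It starts at the left vertex $u$ with probability $\deg(u)/|F|$. There the action is a label $a$. An edge $e=(u,v)$ is drawn uniformly among those at $u$, and the process reaches $v$ after exactly $\varphi_e(a)$ stages. At $v$ the action is a label $b$, and the process reaches position $0$ of the cycle after a further $k+1-b$ stages. The delays are implemented by chains of states with one action. The cycle is thus entered at time

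$$\tau=k+1+\varphi_e(a)-b\in\{2,\dots,2k\}.$$

Every reward outside the cycle equals $\bar r=(1-\alpha)\sum_{j\ge0}\alpha^j\chi_j$, a rational number in $[0,1]$. The construction takes polynomial time.

Whatever the value of $\tau$, the discounted total reward is $\bar r/(1-\alpha)$. So $\Phi$ does not depend on the policy. If $\tau$ is constant, then every $R_t$ is constant and $V=0$. A Markov policy achieves $\tau=k+1$ by choosing $b$ equal to the time of arrival at $v$. If a labeling satisfies every edge, the corresponding deterministic stationary policy also achieves $\tau=k+1$. This gives (i).

Suppose instead that no labeling satisfies more than a fraction $\delta$ of the edges. Fix $\pi\in C(S)$, and put $\nu_s=P_\pi(\tau=s)$. The triple $(e,a,b)$, with $e=(u,v)$, has probability $\pi_{ua}\pi_{vb}/|F|$. Label the vertices independently according to $\pi$. Then $\nu_s$ is the expected fraction of edges with

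$$\varphi_e(a_u)=b_v+s-k-1.$$

Adding $s-k-1$ to every right label, and replacing labels that leave the range arbitrarily, gives a labeling that satisfies all these edges. Therefore $\nu_s\le\delta$ for every $s$.

For $t\ge2k$ the reward is $R_t=\chi_{t-\tau}$, so

$$\operatorname{Var}_\pi(R_t)=\frac14-\Bigl(\sum_s\nu_s\bigl(\chi_{t-s}-\tfrac12\bigr)\Bigr)^2.$$

By (4.2), the sum of these variances over $\Lambda$ consecutive stages is

$$\frac\Lambda4\Bigl(1-\sum_s\nu_s^2\Bigr)\ge\frac\Lambda4(1-\delta).$$

Using $1-\alpha^\Lambda\le\Lambda(1-\alpha)$, we conclude that

$$V(\pi)\ge\frac{\Lambda(1-\delta)}4\sum_{j\ge0}\alpha^{2k+(j+1)\Lambda}\ge(1-\delta)\alpha^{2k+\Lambda}\bar V.$$

This is (ii), with $K=2k+\Lambda$. ■

COROLLARY 4.1. *Consider processes with rewards in $[0,1]$, and fix a rational $\lambda>0$.*

(i) *For every rational $\alpha\in(0,1)$ there is an $\varepsilon>0$ such that approximating $W_S$ within $\varepsilon$ is NP-hard.*

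(ii) *Let $\omega\in(0,1)$. For every rational $\alpha$ sufficiently close to $1$, there is a process with $W^*-W_S>\omega\lambda\bar V$. For the same $\alpha$, it is NP-hard to find a rational stationary policy with $W(\pi)\ge W_S-\omega\lambda\bar V$.*

PROOF. In Theorem 4.2, $W^*$ equals the known constant value of $\Phi$. In the first case $W_S=W^*$, and in the second $W_S\le W^*-\lambda(1-\delta)\alpha^K\bar V$. This proves (i).

For (ii), choose $\delta<1-\omega$ and take $\alpha$ with $(1-\delta)\alpha^K>\omega$. Any instance of the second case has the asserted gap. A policy with the stated guarantee has $V\le\omega\bar V$ in the first case and $V>\omega\bar V$ in the second. Evaluating it by (2.1) and (2.2) distinguishes the two. ■

**5. Approximation in the unrestricted problem.** Remark 5.3 of [7] states that finite-horizon optimal policies approach optimality as the horizon grows. We now determine the computational cost of a given accuracy. Rewards again lie in $[0,1]$, and we put $\gamma=\log_2(1/\alpha)$. Implied constants may depend on $\alpha$ and $\lambda$.

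We apply the familiar pseudo-mean device (see Xia [21] and Ma, Ma and Xia [13]) separately at each stage. For a sequence $y=(y_t)$ in $[0,1]$, let

$$J(\pi,y)=\sum_t\alpha^tE_\pi\bigl[R_t-\lambda(R_t-y_t)^2\bigr]=W(\pi)-\lambda\sum_t\alpha^t(E_\pi R_t-y_t)^2. \tag{5.1}$$

LEMMA 5.1. *For every $\pi\in C$ there is a nonrandomized Markov policy $\pi'$ with $W(\pi')\ge W(\pi)$.*

PROOF. Take $y_t=E_\pi R_t$. Once time is included in the state, maximizing $J(\cdot,y)$ is an ordinary discounted problem with countably many states, finite action sets and bounded rewards. It therefore has an optimal policy $\pi'$ that is nonrandomized and Markov in the original process [16, Chapter 6]. By (5.1),

$$W(\pi')\ge J(\pi',y)\ge J(\pi,y)=W(\pi).\qquad■$$

The *exponential time hypothesis* (ETH) states that, for some $c>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{cn})$. The *strong exponential time hypothesis* (SETH) states that for every $c<1$ there is a $k$ for which $k$-SAT cannot be decided in that time [9]. Our lower bound uses the standard idea of dividing the variables into groups, as in [15]. Here the group sizes decrease at a rate matched to the discount factor.

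THEOREM 5.1. *Fix rational $\alpha\in(0,1)$ and $\lambda>0$. The input is a process with rewards in $[0,1]$ and an accuracy $\varepsilon=2^{-\ell}$, where $\ell\ge2$ is an integer.*

(i) *An $\varepsilon$-optimal Markov policy, and a number within $\varepsilon$ of $W^*$, can be computed in time*

$$|\Gamma|^{O(1)}\,2^{\ell^2/(4\gamma)+O(\ell\log\ell)}.$$

(ii) *Under SETH, there is no $\delta\in(0,1)$ for which such a number can be computed in time*

$$|\Gamma|^{O(1)}\,2^{(1-\delta)\ell^2/(4\gamma)}.$$

*Under ETH, it cannot be computed in time polynomial in $|\Gamma|$ and $1/\varepsilon$.*

PROOF. (i) Let $T$ be the least integer with $(1+\lambda)\alpha^T/(1-\alpha)\le\varepsilon/4$, so that $T=\ell/\gamma+O(1)$. Let $W_T$ and $J_T$ denote the sums restricted to $t<T$. Identity (5.1) holds for them too, and $|W-W_T|\le\varepsilon/4$ for every policy.

For $t<T$, let $n_t$ be the least positive integer with $n_t^2\ge\lambda T\alpha^t/\varepsilon$. For each sequence with $y_t\in\{0,1/n_t,\dots,1\}$, maximize $J_T(\cdot,y)$ by backward induction. Let $J^\circ$ be the largest value found and $\pi^\circ$ the corresponding policy, continued by any fixed decision rule.

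Round the means of a maximizer of $W_T$ to these grids. By (5.1), the loss is at most $\sum_{t<T}\lambda\alpha^t/(4n_t^2)\le\varepsilon/4$. Hence

$$\max W_T-\varepsilon/4\le J^\circ\le W_T(\pi^\circ)\le\max W_T.$$

It follows that $|J^\circ-W^*|\le\varepsilon/2$ and $W(\pi^\circ)\ge W^*-3\varepsilon/4$.

Each backward induction takes time polynomial in $|\Gamma|$ and $\ell$. The binary logarithm of the number of sequences is

$$\sum_{t<T}\log_2(n_t+1)\le\sum_{t<T}\Bigl(\tfrac12\max\{\ell-\gamma t,0\}+O(\log\ell)\Bigr)=\frac{\ell^2}{4\gamma}+O(\ell\log\ell).$$

(ii) Fix $k$, and take a $k$-CNF formula on $n$ variables with distinct clauses. Add a dummy clause that counts as satisfied from the outset. The resulting number $m$ of clauses is polynomial in $n$.

For an integer $T$ and $0\le t\le T$, let $b_t=\lfloor\gamma(T-t)/2\rfloor$. This is the largest integer satisfying

$$\alpha^t4^{-b_t}\ge\alpha^T. \tag{5.2}$$

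Choose the least $T$ with $\sum_{t<T}b_t\ge n$. Since this sum is $\gamma T^2/4+O(T)$, we have $\gamma T^2/4=n+O(\sqrt n)$. Divide the variables into groups numbered $0,\dots,T-1$, with at most $b_t$ variables in group $t$. Encode the assignments of group $t$ by distinct multiples of $2^{-b_t}$ in $[0,1]$.

The initial distribution selects one of the $m$ clauses uniformly, and all transitions are deterministic. At stage $t<T$ the action is an assignment of group $t$, whose code we denote by $u_t$. There are no later choices. Set $u_T=0$ if the selected clause has been satisfied and $u_T=1$ otherwise. Also set $u_{-1}=0$ and $u_t=0$ for $t>T$. The reward is

$$R_t=\tfrac12(1+\alpha u_t-u_{t-1})\in[0,1].$$

Up to stage $T+1$, the state records $t$, the clause, whether it has been satisfied, and $u_{t-1}$. After that stage a single absorbing state suffices. The process has size $2^{O(\sqrt n)}$ and can be constructed in time $2^{O(\sqrt n)}$.

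The discounted sum of $\alpha u_t-u_{t-1}$ telescopes to zero. Thus every policy has $\Phi=\Phi_0:=1/(2(1-\alpha))$. If the formula is satisfiable, playing one satisfying assignment regardless of the clause gives $V=0$, and so $W^*=\Phi_0$.

Suppose that the formula is unsatisfiable. A nonrandomized Markov policy produces $m$ equally likely trajectories. If they agree on $u_0,\dots,u_{T-1}$, they use a common assignment. That assignment violates some clause and satisfies the dummy clause, so the trajectories disagree on $u_T$. There is therefore a first stage $t\le T$ at which they disagree on $u_t$.

At this stage $u_{t-1}$ is constant, so two of the $m$ rewards $R_t^{(i)}$ differ by at least $\alpha2^{-b_t}/2$. By (5.2),

$$V\ge\alpha^t\operatorname{Var}(R_t)=\frac{\alpha^t}{m^2}\sum_{i<j}\bigl(R_t^{(i)}-R_t^{(j)}\bigr)^2\ge\frac{\alpha^{T+2}}{4m^2}.$$

Lemma 5.1 now gives $W^*\le\Phi_0-\lambda\alpha^{T+2}/(4m^2)$.

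Let $\ell\ge2$ be the least integer with $2^{-\ell}<\lambda\alpha^{T+2}/(8m^2)$. An approximation of $W^*$ within $2^{-\ell}$ decides satisfiability. Since $\ell=\gamma T+O(\log n)$,

$$\frac{\ell^2}{4\gamma}=n+O(\sqrt n\log n).$$

An algorithm with the running time displayed in (ii) would decide $k$-SAT in time $2^{(1-\delta)n+o(n)}$ for every $k$, contradicting SETH. An algorithm polynomial in $|\Gamma|$ and $2^\ell$ would decide 3-SAT in time $2^{O(\sqrt n)}$, contradicting ETH. ■

REMARK 5.1. Fix $\alpha$, $\lambda$ and a sufficiently small $\varepsilon>0$. For processes with rewards in $[0,1]$, Theorem 5.1 approximates $W^*$ within $\varepsilon$ in polynomial time, whereas Corollary 4.1 makes the same task NP-hard for $W_S$. For the stagewise criterion, restricting attention to stationary policies can therefore lose value and increase the computational difficulty as well.
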